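\documentclass[preprint,12pt]{elsarticle}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^{+}}
\newcommand{\Zs}{\mathbb{Z}^{*}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{On the exact decay rates of the Euler-Bernoulli cantilever with boundary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cantilever is controlled at its free end by a friction of coefficient $\gamma_0\ge0$ and by a memory term with kernel $\lambda$. We consider decay that is uniform over the initial states of unit total energy. For a bounded, positive, convex kernel vanishing at infinity, we show that the total energy decays exponentially if and only if $\gamma_0>0$ and $\lambda'+k\lambda\le0$ for some $k>0$, and we identify the best exponent. When $\gamma_0>0$, the energy of the beam alone admits exactly the same submultiplicative, subexponential decay rates as $\lambda$. If $\lambda$ is also log-convex and does not decay exponentially, the largest possible beam energy at time $t$ is asymptotic to $\lambda(t)/3$. We also treat kernels that change sign, in a state space weighted by a monotone majorant of $|\lambda'|$; the criteria then involve this majorant and the characteristic roots.
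\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the rate at which a cantilever is brought to rest by a shear force with memory acting on its free end. With all physical constants normalized, the displacement obeys
\begin{equation}\label{eq}
u_{tt}(x,t)+u_{xxxx}(x,t)=0,\qquad (x,t)\in(0,1)\times\Rp,
\end{equation}
the boundary conditions are
\begin{equation}\label{bc}
u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,
\end{equation}
and the control law is
\begin{equation}\label{control}
u_{xxx}(1,t)=\gamma_0u_t(1,t)+\int_0^\infty\lambda(s)u_t(1,t-s)\dd s,\qquad\gamma_0\ge0.
\end{equation}
Two energies are attached to this problem: the energy $\psi_\Omega$ of the beam, and the total energy $\psi=\psi_\Omega+\psi_b$, which includes the part $\psi_b$ stored in the memory. We measure their decay by
\begin{equation}\label{NM}
N(t)=\sup_{\psi(0)\le1}\psi_\Omega(t),\qquad M(t)=\sup_{\psi(0)\le1}\psi(t).
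\end{equation}

For $\lambda=0$ and $\gamma_0>0$ exponential decay is classical (see \cite{Chen,CM}), and memory controls combined with further dampings were considered in \cite{PK,PKK}. Our starting point is the work of Lazzari and Nibbi \cite{LN}, where $\lambda\in L^1(\Rp)\cap H^2(\Rp)$, $\lambda'<0$ and $\lambda''\ge0$. They proved that $M$ decays exponentially if $\gamma_0>0$ and
\begin{equation}\label{suff}
\lambda''+k_0\lambda'\ge0\quad\text{for some }k_0>0.
\end{equation}
In the opposite direction, they showed that if the boundary traces of a non-trivial solution with no past motion decay exponentially, then
\begin{equation}\label{nec}
\int_0^\infty e^{\delta s}|\lambda(s)|\dd s<\infty\quad\text{for some }\delta>0.
\end{equation}
Condition \eqref{nec} is much weaker than \eqref{suff}. The kernels in between, the optimal exponent and slower decay rates are not covered there.

Related questions have been studied for other models. In linear viscoelasticity, Chepyzhov and Pata \cite{CP} showed that exponential stability requires the translations of the memory variable to be exponentially stable; see \cite{FGP} for the minimal state framework, \cite{Pata} for sufficient conditions and \cite{CDP} for bounds on the rate. Frequency domain methods giving exponential stability without monotonicity of the kernel are developed in \cite{Tr}. More recently, Bomisso obtained two-sided estimates of the total energy for weighted initial data, for kernels of at most polynomial decay \cite{B1} and for regularly varying completely monotone kernels with a bounded control operator \cite{B2}. The latter paper also contains exact asymptotic constants and, in its Lemma 3.8, an upper bound of the mechanical energy by the kernel. It is the closest antecedent of our Section \ref{general}, but its hypotheses exclude boundary controls. Finally, Anass\'e, Bomisso and Kpata studied, for a beam with boundary memory, optimal polynomial decay with null past history and spectrum-determined exponential stability. We know their work only through the accounts in \cite{B1,B2}.

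We describe our results first for a \emph{convex kernel}, by which we mean a continuous, positive, convex function on $[0,\infty)$ that vanishes at infinity. Integrability is not required. For such a kernel, $M$ decays exponentially if and only if $\gamma_0>0$ and
\begin{equation}\label{new}
\lambda'+k\lambda\le0\quad\text{a.e., for some }k>0,
\end{equation}
whereas $N$ decays exponentially if and only if $\gamma_0>0$ and \eqref{nec} holds. No two of the conditions \eqref{suff}, \eqref{nec}, \eqref{new} are equivalent, even within the class considered in \cite{LN}. We also identify the best exponent for each energy.

For the beam energy, the correspondence with the kernel persists beyond the exponential scale. If $\rho$ is any non-decreasing, unbounded, submultiplicative function with $t^{-1}\log\rho(t)\to0$, then
\[
N=O(1/\rho)\quad\Longleftrightarrow\quad\gamma_0>0\ \text{ and }\ \lambda=O(1/\rho).
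\]
Moreover, if $\gamma_0>0$, $\lambda(t+s)\ge c\lambda(t)\lambda(s)$ for some $c>0$, and $\lambda(t+1)/\lambda(t)\to1$, then
\[
\lim_{t\to\infty}\frac{N(t)}{\lambda(t)}=\frac13 .
\]
The limit does not depend on $\gamma_0$: it is the static compliance of the cantilever.

The proofs do not use the monotonicity of the energy, and we give them for kernels that may oscillate and change sign. In that case the norm of the memory variable is defined by a non-increasing integrable majorant of $|\lambda'|$, and the criteria bear on this majorant and on the roots of a characteristic equation.

Section \ref{wellposed} introduces the state space and constructs the solutions. Section \ref{exponential} determines the exponential rates and derives the stability criteria. Section \ref{general} treats general decay rates and the asymptotic formula.

\section{Well posedness}\label{wellposed}

Throughout the paper $\gamma_0\ge0$ and
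\begin{equation}\label{H}
\lambda(s)=\int_s^\infty\mu(\tau)\dd\tau,\qquad|\mu|\le m,
\end{equation}
where $\mu$ is real and measurable, and $m$ is a fixed positive, non-increasing, right continuous, integrable function on $\Rp=(0,\infty)$. We set
\[
\ell(t)=\int_t^\infty m(s)\dd s,\qquad\theta(t)=\sup_{s>0}\frac{m(s+t)}{m(s)},
\]
so that
\begin{equation}\label{elem}
|\lambda|\le\ell\le\ell(0)\theta,\qquad\theta\le1,\qquad m(s+1)\le\ell(s).
\end{equation}
For a convex kernel we take $m=\mu=-\lambda'$, and then $\ell=\lambda$. A hat denotes the Laplace transform and $*$ the convolution on $(0,t)$. The letters $c,C$ denote positive constants independent of time and of the data.

Write $w(t)=u(1,t)$ and $v(t)=u_t(1,t)$, and let $F(t)=-u_{xxx}(1,t)$ be the force on the tip. Following \cite{DFG,FGP,LN}, we record the past through the minimal state, which we take in the form $\xi^t(s)=-\int_0^\infty\mu(s+\tau)v(t-\tau)\dd\tau$. In the notation of \cite{LN} this is $-\partial_s\breve a^t(1,s)$. Regarding $\xi^0$ as an initial datum, we have
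\begin{equation}\label{xi}
\xi^t(s)=\xi^0(t+s)-\int_0^t\mu(s+t-\tau)v(\tau)\dd\tau,
\end{equation}
and \eqref{control} becomes
\begin{equation}\label{feedback}
F=f-\gamma_0v-\lambda*v,
\end{equation}
with
\begin{equation}\label{f}
f(t)=\int_t^\infty\xi^0(s)\dd s.
\end{equation}

The state of the beam is $y=(u,u_t)\in\cH=\{u\in H^2(0,1):u(0)=u'(0)=0\}\times L^2(0,1)$. The full state is $\sigma=(y,\xi)\in\cK=\cH\times L^2(\Rp;{\rm d}s/m)$, with
\[
\|y\|^2=\int_0^1\left(|u_{xx}|^2+|u_t|^2\right){\rm d}x=2\psi_\Omega,\qquad
\|\xi\|^2=\int_0^\infty\frac{|\xi(s)|^2}{m(s)}\dd s=2\psi_b,
\]
and $\|\sigma\|^2=2\psi$. For the kernels of \cite{LN}, these are the space and the energies used there. We allow complex data. This does not alter \eqref{NM}, because the energies of the real and imaginary parts add up. By the Cauchy-Schwarz inequality,
\begin{equation}\label{fbound}
|f(t)|^2\le\ell(t)\|\xi^0\|^2,\qquad|f(s)-f(t)|^2\le\big(\ell(s)-\ell(t)\big)\|\xi^0\|^2\quad(s\le t).
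\end{equation}

We shall expand $u$ in the modes of the free cantilever. These form a real orthonormal basis $(\varphi_n)_{n\ge1}$ of $L^2(0,1)$, with
\[
\varphi_n''''=\omega_n^2\varphi_n,\qquad\varphi_n(0)=\varphi_n'(0)=\varphi_n''(1)=\varphi_n'''(1)=0.
\]
Here $\omega_n=\beta_n^2$, where $\beta_1<\beta_2<\dots$ are the positive zeros of $1+\cos\beta\cosh\beta$, and $\beta_n-(n-\frac12)\pi\to0$. Multiplying the equation by $x\varphi_n'$ and integrating gives $\varphi_n(1)^2=4$, so we may assume $\varphi_n(1)=2$. Put $\omega_{-n}=-\omega_n$ and $\Zs=\mathbb Z\setminus\{0\}$. The behavior of $\beta_n$ gives $|\omega_j-\omega_n|\ge c|j-n|(|j|+|n|)$, and hence
\begin{equation}\label{gap}
|\omega_j-\omega_n|\ge c\big((j-n)^2+|n|\big),\qquad j,n\in\Zs,\quad j\ne n.
\end{equation}
In particular the frequencies are uniformly separated. By Ingham's theorem \cite{Ing} there is $T_0>0$ such that
\begin{equation}\label{ingham}
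c\sum_n|a_n|^2\le\int_0^{T_0}\Big|\sum_na_ne^{i\omega_nt}\Big|^2{\rm d}t\le C\sum_n|a_n|^2
\end{equation}
for every square summable sequence $(a_n)_{n\in\Zs}$.

If $u=\sum_{n\ge1}c_n\varphi_n$, the weak form of \eqref{eq}--\eqref{bc} is $\ddot c_n+\omega_n^2c_n=2F$. In the coordinates $y_{\pm n}=(\dot c_n\pm i\omega_nc_n)/\sqrt2$ we have $\|y\|^2=\sum_{n\in\Zs}|y_n|^2$ and
\begin{equation}\label{modes}
y_n(t)=e^{i\omega_nt}y_n(0)+\sqrt2\int_0^te^{i\omega_n(t-s)}F(s)\dd s,\qquad
w=\sqrt2\sum_{n\in\Zs}\frac{y_n}{i\omega_n}.
\end{equation}
For $y(0)=y_0\in\cH$ and $F\in L^2_{\rm loc}[0,\infty)$, the dual form of the upper bound in \eqref{ingham} shows that \eqref{modes} defines $y\in C([0,T];\cH)$ for every $T$, depending continuously on $y_0$ and on $F\in L^2(0,T)$.

The free velocity of the tip and the transfer function of the beam are
\[
V(t)=\sqrt2\sum_{n\in\Zs}y_n(0)e^{i\omega_nt},\qquad
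Y(z)=\sum_{n\in\Zs}\frac2{z-i\omega_n}.
\]
The second series converges absolutely away from its poles. Note that $Y(0)=0$, that $Y$ is purely imaginary on the imaginary axis, and that $\re Y>0$ for $\re z>0$.

Given $z\in\mathbb C$, let $i\omega_n$ be a pole nearest to $z$, and set $\zeta=\zeta(z)=z-i\omega_n$. For $j\neq n$ we have $|z-i\omega_j|\ge\max\{|\zeta|,|\omega_j-\omega_n|/2\}$. So \eqref{gap} gives
\begin{equation}\label{Yest}
\Big|Y(z)-\frac2\zeta\Big|\le\sum_{k\ge1}\frac C{k^2+|n|+|\zeta|}\le\frac C{\sqrt{|n|+|\zeta|}}.
\end{equation}
The right-hand side is bounded and tends to $0$ as $|z|\to\infty$. In particular, $\sup_{\re z\ge a}|Y(z)|$ is finite for $a>0$ and tends to $0$ as $a\to\infty$.

\begin{lemma}\label{trace}
Let $y_0\in\cH$ and $F\in L^2_{\rm loc}[0,\infty)$. Then $w\in H^1_{\rm loc}[0,\infty)$, and $v=w'$ satisfies
\begin{equation}\label{obs}
\|y(t)\|^2\le C\int_t^{t+T_0}\left(|v|^2+|F|^2\right){\rm d}s,\qquad t\ge0.
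\end{equation}
If $e^{-at}F\in L^2(\Rp)$ for some $a>0$, then $e^{-at}v\in L^2(\Rp)$ and $\hat v=\hat V+Y\hat F$ for $\re z>a$.
\end{lemma}

\begin{proof}
Suppose first that $e^{-at}F\in L^2$. Multiply the identity $z\hat y_n-y_n(0)=i\omega_n\hat y_n+\sqrt2\hat F$ by $\sqrt2/(i\omega_n)$ and sum over $\Zs$. The series $\sum1/\omega_n$ converges absolutely and its sum is $0$, so
\[
z\hat w-w(0)=\sqrt2\sum_n\hat y_n=\hat V+Y\hat F.
\]
By \eqref{ingham}, $e^{-at}V\in L^2$, and $Y$ is bounded for $\re z\ge a$. By the Paley-Wiener theorem, the right-hand side is the transform of a function $v$ with $e^{-at}v\in L^2$. Thus $w'=v$.

A general $F$ can be cut off after any time $T$ without changing $y$ on $[0,T]$. This proves that $w\in H^1_{\rm loc}$ and that $\|v-V\|_{L^2(0,T_0)}\le C\|F\|_{L^2(0,T_0)}$. The lower bound in \eqref{ingham} now gives \eqref{obs} for $t=0$, and a translation in time gives the general case.
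\end{proof}

We call \emph{forced problem} the system \eqref{feedback}, \eqref{modes} with an arbitrary source $f$. The solution of \eqref{eq}--\eqref{control} with initial state $\sigma_0=(y_0,\xi^0)$ is obtained by choosing $f$ as in \eqref{f} and defining $\xi^t$ by \eqref{xi}.

\begin{theorem}\label{wp}
For $y_0\in\cH$ and $f\in L^2_{\rm loc}[0,\infty)$, the forced problem has on each interval $[0,T]$ a unique solution with $F\in L^2(0,T)$. It depends linearly and continuously on $y_0$ and on $f\in L^2(0,T)$. If $f$ has bounded support, then for large $\re z$
\begin{equation}\label{laplace}
(1+KY)\hat v=\hat V+Y\hat f,\qquad K=\gamma_0+\hat\lambda.
\end{equation}
If $\sigma_0\in\cK$, then $\sigma(t)\in\cK$ for all $t\ge0$, and
\begin{equation}\label{xiest}
\|\xi^t\|\le\sqrt{\theta(t)}\,\|\xi^0\|+\sqrt{\ell(0)}\,(\theta*|v|)(t).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{trace}, the right-hand side of \eqref{feedback} is an affine function of $F$. Its linear part has norm at most $(\gamma_0+\ell(0)/a)\sup_{\re z\ge a}|Y|$ in $L^2((0,T);e^{-2at}{\rm d}t)$. This is less than $1$ for large $a$, so the contraction principle applies. If $f$ has bounded support we may take $T=\infty$, and \eqref{laplace} follows. Finally, \eqref{xiest} results from \eqref{xi}, Minkowski's inequality and the bound $\|\mu(\cdot+\tau)\|\le\theta(\tau)\sqrt{\ell(0)}$.
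\end{proof}

The strict solutions of \cite{LN} satisfy \eqref{xi}--\eqref{f} and \eqref{modes}. By uniqueness and density, under the hypotheses of that paper our solutions are the orbits of the semigroup constructed there.

\section{Exponential decay}\label{exponential}

For a non-negative function $h$ on $[0,\infty)$, we call
\[
\kappa(h)=\sup\Big\{k\in\R:\ \sup_{t\ge0}e^{kt}h(t)<\infty\Big\}
\]
its \emph{decay exponent}, and we say that $h$ decays exponentially if $\kappa(h)>0$. By \eqref{elem}, $0\le\kappa(\theta)\le\kappa(\ell)\le\infty$. The function $K$ is holomorphic for $\re z>-\kappa(\ell)$, and
\begin{equation}\label{K}
K(z)=\gamma_0+\frac{\lambda(0)-\hat\mu(z)}z.
\end{equation}
When $\kappa(\ell)=0$, this formula extends $K$ continuously to the imaginary axis without the origin.

\begin{definition}
A point $z\ne0$ with $\re z>-\kappa(\ell)$ or $\re z\ge0$ is a \emph{characteristic root} if either $z$ is not a pole of $Y$ and $1+K(z)Y(z)=0$, or $z$ is a pole of $Y$ and $K(z)=0$. We set
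\[
r=\inf\{-\re z:\ z\text{ is a characteristic root},\ \re z>-\kappa(\ell)\},\qquad\inf\emptyset=+\infty.
\]
\end{definition}

The next theorem shows that the decay is limited by three things only: the tail of the memory, the damping of the high modes, and the characteristic roots.

\begin{theorem}\label{exact}
Under assumption \eqref{H},
\[
\kappa(M)=\min\{\kappa(\theta),\,4\gamma_0,\,2r\},\qquad
\kappa(N)=\min\{\kappa(\ell),\,4\gamma_0,\,2r\}.
\]
In particular, $M$ decays exponentially if and only if $\gamma_0>0$, no characteristic root lies in $\re z\ge0$, and $\theta$ decays exponentially. The same holds for $N$, with $\ell$ in place of $\theta$.
\end{theorem}

We begin with the estimates from above.

\begin{lemma}\label{denominator}
Let $\alpha\in\R$ satisfy $\alpha<\min\{2\gamma_0,\kappa(\ell)\}$. Then the half-plane $\re z\ge-\alpha$ contains finitely many characteristic roots. If it contains none, then in this half-plane
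\begin{equation}\label{den}
\Big|\frac1{1+KY}\Big|\le\frac{C|\zeta|}{1+|\zeta|},\qquad\Big|\frac Y{1+KY}\Big|\le C.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{elem}, $\hat\mu$ is bounded in the half-plane. Hence \eqref{K} and \eqref{Yest} give
\[
\zeta(1+KY)=\zeta+2\gamma_0+o(1+|\zeta|),\qquad|z|\to\infty,
\]
where at $z=i\omega_n$ the left-hand side is understood as its limit $2K(i\omega_n)$. Since $\re(\zeta+2\gamma_0)\ge2\gamma_0-\alpha>0$, we have $|\zeta+2\gamma_0|\ge c(1+|\zeta|)$.

The continuous function $|\zeta(1+KY)|/(1+|\zeta|)$ is therefore bounded away from zero outside a compact set. Its zeros are exactly the characteristic roots. They cannot accumulate, because $1+KY$ is meromorphic and not identically zero in $\re z>-\kappa(\ell)$. This proves the first assertion and the first inequality. The second one follows from $|Y|\le C(1+|\zeta|)/|\zeta|$.
\end{proof}

\begin{proposition}\label{upper}
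Let $\alpha<\min\{2\gamma_0,\kappa(\ell)\}$, and suppose that no characteristic root lies in $\re z\ge-\alpha$. Then every solution of the forced problem satisfies, for $t\ge0$,
\begin{equation}\label{main}
e^{2\alpha t}\|y(t)\|^2+\int_0^te^{2\alpha s}|v(s)|^2\dd s
\le C\left(\|y_0\|^2+\int_0^te^{2\alpha s}|f(s)|^2\dd s\right).
\end{equation}
\end{proposition}

\begin{proof}
By Theorem \ref{wp} we may assume that $f$ vanishes after time $t$. By \eqref{laplace} and \eqref{den}, $\hat v$ extends holomorphically to $\re z>-\alpha$, the simple poles of
\[
\hat V(z)=\sqrt2\sum_j\frac{y_j(0)}{z-i\omega_j}
\]
being cancelled. We estimate this extension in $L^2$ on vertical lines.

Let $b=1+|\alpha|$ and $\eta=\im z$. For $\re z>-\alpha$ and every $j$ we have
\[
\re(z+b)\ge1,\qquad\frac{|\zeta|}{1+|\zeta|}\le\frac{|z-i\omega_j|}{1+|z-i\omega_j|}.
\]
Therefore
\[
\frac{|\zeta|}{1+|\zeta|}\,|\hat V(z)-\hat V(z+b)|
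\le\sum_j\frac{\sqrt2\,b\,|y_j(0)|}{(1+|z-i\omega_j|)\,|z+b-i\omega_j|}
\le C\sum_j\frac{|y_j(0)|}{(1+|\eta-\omega_j|)^2}.
\]
Since the frequencies are separated, $\sum_j(1+|\eta-\omega_j|)^{-2}$ is bounded in $\eta$. By the Cauchy-Schwarz inequality, the last sum then has norm at most $C\|y_0\|$ in $L^2({\rm d}\eta)$. The same bound holds for $\hat V(z+b)$, by \eqref{ingham} and Plancherel's theorem.

Together with \eqref{den}, this shows that the extension of $\hat v$ belongs to the Hardy space of the half-plane. The Paley-Wiener theorem yields
\[
\int_0^\infty e^{2\alpha s}|v|^2\dd s\le C\left(\|y_0\|^2+\int_0^te^{2\alpha s}|f|^2\dd s\right).
\]
As $e^{\alpha s}\lambda\in L^1(\Rp)$, \eqref{feedback} gives the same estimate for $F$. We conclude by \eqref{obs}.
\end{proof}

The estimates from below come from explicit motions. The first is a beam held bent and motionless by its own memory. The second reflects the asymptote $\re z=-2\gamma_0$, familiar from the spectrum of the problem without memory \cite{CM}. The third adapts the translation argument of \cite{CP,FGP,CDP}.

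\begin{proposition}\label{lower}
For all $t\ge0$,
\begin{equation}\label{low}
N(t)\ge\frac{\ell(t)}{3+\ell(t)},\qquad N(t)\ge e^{-4\gamma_0t},\qquad M(t)\ge\theta(t).
\end{equation}
Moreover, let $z$ be a characteristic root. If $\re z>0$, or if $\re z\ge-k/2$ for some $k>0$ such that $\ell(t)=O(e^{-kt})$, then
\begin{equation}\label{lowroot}
N(t)\ge c\,e^{2t\re z}.
\end{equation}
\end{proposition}

\begin{proof}
The equilibrium of the beam under the force $F\equiv1$ is
\begin{equation}\label{p}
p=\Big(\frac{x^2(3-x)}6,\,0\Big),\qquad\|p\|^2=\frac13.
\end{equation}
Fix $t$ and take $y_0=p$, $\xi^0=m\ind_{(t,\infty)}/\ell(t)$. Then $f=1$ on $[0,t]$, so $y=p$ and $v=0$ on this interval. Since $\|\sigma_0\|^2=1/3+1/\ell(t)$, we obtain the first inequality.

For the second one, let $y_0$ be the $n$-th coordinate vector, put $z_n=i\omega_n-2\gamma_0$, and apply the force $F(s)=-\sqrt2\gamma_0e^{z_ns}$. By \eqref{modes} and \eqref{gap},
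\[
y_n(s)=e^{z_ns},\qquad
\sum_{j\ne n}|y_j(s)|\le\sum_{j\ne n}\frac{4\gamma_0}{|\omega_j-\omega_n|}\le\frac C{\sqrt{|n|}}.
\]
Hence $v=\sqrt2\sum_jy_j=\sqrt2e^{z_ns}+O(|n|^{-1/2})$, uniformly in $s$. This motion solves the forced problem with source $f_n=F+\gamma_0v+\lambda*v$. By the Riemann-Lebesgue lemma and dominated convergence, $f_n\to0$ in $L^2(0,t)$ as $n\to\infty$. By Theorem \ref{wp}, the solution with the same $y_0$ and with $\xi^0=0$ satisfies $\|y(t)\|\to e^{-2\gamma_0t}$.

For the third one, fix $s>0$ and take
\[
y_0=0,\qquad\xi^0=\ind_{(s+t,\,s+t+\varepsilon)}-\ind_{(s+t+\varepsilon,\,s+t+2\varepsilon)}.
\]
On $[0,t]$ we have $f=0$, so the beam stays at rest and $\xi^t=\xi^0(t+\cdot)$. As $\varepsilon\to0$, the ratio $\psi(t)/\psi(0)$ tends to $m(s+t)/m(s)$.

Now let $z$ be a root as in the statement. If $z$ is not a pole of $Y$, take $y_j(0)=\sqrt2/(z-i\omega_j)$ and $F(t)=e^{zt}$. If $z=i\omega_n$, take the $n$-th coordinate vector and $F=0$. In both cases
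\[
y(t)=e^{zt}y_0,\qquad v(t)=v_0e^{zt},\qquad F=-K(z)v,
\]
with $v_0=Y(z)$ and $v_0=\sqrt2$ respectively. Thus \eqref{feedback} holds with $f(t)=-v_0\int_0^\infty\lambda(t+\tau)e^{-z\tau}\dd\tau$, which corresponds to
\[
\xi^0(s)=-v_0\int_0^\infty\mu(s+\tau)e^{-z\tau}\dd\tau.
\]
It remains to check that $\|\xi^0\|<\infty$. If $\re z>0$, then $|\xi^0|\le Cm$, which suffices. In the other case, \eqref{elem} gives $m(s)\le Ce^{-ks}$ for $s\ge1$. From the identity
\[
\int_{\R}\min\{A,Be^{-k\tau}\}\,e^{k\tau/2}\dd\tau=\frac4k\sqrt{AB},
\]
with $A=m(s)$ and $B=Ce^{-ks}$, we get $|\xi^0(s)|^2/m(s)\le Ce^{-ks}$ for $s\ge1$. On $(0,1)$ both $\xi^0$ and $1/m$ are bounded. This proves \eqref{lowroot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By \eqref{low}, $\kappa(N)\le\min\{\kappa(\ell),4\gamma_0\}$. If $2r<\kappa(\ell)$, then \eqref{lowroot} applies to the roots for which $-\re z$ is close enough to $r$, and gives $\kappa(N)\le2r$. So in all cases $\kappa(N)\le\min\{\kappa(\ell),4\gamma_0,2r\}$. The corresponding inequality for $\kappa(M)$ follows from $M\ge\max\{N,\theta\}$.

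Conversely, let $2\alpha<\min\{\kappa(\ell),4\gamma_0,2r\}$. Since $\kappa(\ell)\ge0$, we also have $\alpha<\kappa(\ell)$, and Proposition \ref{upper} applies. By \eqref{fbound}, the right-hand side of \eqref{main} is at most $C\|\sigma_0\|^2$. Hence $N(t)\le Ce^{-2\alpha t}$.

If in addition $2\alpha<\kappa(\theta)$, then $e^{2\alpha t}\theta$ is bounded and $e^{\alpha t}\theta\in L^2(\Rp)$. Then \eqref{xiest}, \eqref{main} and the Cauchy-Schwarz inequality give $\|\xi^t\|\le Ce^{-\alpha t}\|\sigma_0\|$, so $M(t)\le Ce^{-2\alpha t}$.

Finally, when $\gamma_0$ and $\kappa(\ell)$ are positive, Lemma \ref{denominator} shows that $r>0$ if and only if no root lies in $\re z\ge0$.
\end{proof}

We say that the kernel is \emph{dissipative} if
\begin{equation}\label{D}
\int_0^\infty\mu(s)\sin(\omega s)\dd s\ge0,\qquad\omega>0.
\end{equation}
This is the non-strict form of the dissipative boundary condition in \cite{LN}. Convex kernels are dissipative, because the integrals over successive half-periods alternate in sign and do not increase in modulus.

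\begin{lemma}\label{noroots}
If $\gamma_0>0$ and the kernel is dissipative, no characteristic root lies in $\re z\ge0$.
\end{lemma}

\begin{proof}
By \eqref{K}, in the closed right half-plane the function $L=K-\gamma_0$ tends to $0$ at infinity and is $o(1/|z|)$ at the origin. Also
\[
\re L(i\omega)=\frac1\omega\int_0^\infty\mu(s)\sin(\omega s)\dd s\ge0,\qquad\omega\neq0.
\]
The harmonic function $-\re L(1/z)$ thus has non-positive boundary values and is $o(|z|)$ at infinity. By the Phragm\'en-Lindel\"of principle it is non-positive, so $\re K\ge\gamma_0$. In particular $K(i\omega_n)\ne0$. The equality $Y=-1/K$ is also impossible, since $\re Y\ge0$.
\end{proof}

\begin{corollary}\label{convex}
Let $\lambda$ be a convex kernel. Then $M$ decays exponentially if and only if $\gamma_0>0$ and \eqref{new} holds, while $N$ decays exponentially if and only if $\gamma_0>0$ and \eqref{nec} holds.
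\end{corollary}

\begin{proof}
In view of Theorem \ref{exact} and Lemma \ref{noroots}, we only have to interpret the conditions $\kappa(\lambda)>0$ and $\kappa(\theta)>0$. The first is equivalent to \eqref{nec}, because $\lambda$ is monotone. The equivalence of the second with \eqref{new} is known (see \cite{GMPZ}), and we recall the argument. If $\kappa(\theta)>0$, then $\lambda(s)\le\mu(s)\int_0^\infty\theta\dd t$, which is \eqref{new}. If \eqref{new} holds, then for $t\ge1$
\[
\mu(s+t)\le\lambda(s+t-1)\le e^{-k(t-1)}\lambda(s)\le k^{-1}e^{-k(t-1)}\mu(s).\qedhere
\]
\end{proof}

Two convex kernels in $L^1\cap H^2$ separate the conditions of the Introduction. The kernel $\lambda(s)=e^{-s}(2+\cos s)$ satisfies \eqref{new} with $k=1/6$. It violates \eqref{suff}, because $\lambda''(s)=2e^{-s}(1+\sin s)$ has zeros.

Next, let $\mu=e^{-(j+1)^2}$ on $[j^2,j^2+2j]$ for $j=0,1,\dots$, and interpolate linearly on the remaining unit intervals. Then $\mu(s)\le e^{-s}$, so \eqref{nec} holds, but $\theta\equiv1$. For $\gamma_0>0$ the beam energy decays exponentially, although $M(t)\ge1$ for all $t$.

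The last result of this section shows that, for a dissipative kernel, \eqref{nec} is sufficient without any assumption on the sign of $\lambda$, $\lambda'$ or $\lambda''$, provided the memory variable is measured with an exponential weight.

\begin{corollary}\label{signs}
Let $\gamma_0>0$, and let $\lambda\in H^2(\Rp)$ be real and satisfy \eqref{nec}. Then \eqref{H} holds with $m(s)=Ce^{-\delta s/5}$. If the kernel is dissipative, then $M$, defined with this choice of $m$, decays exponentially.
\end{corollary}

\begin{proof}
On an interval $I$ of length $h$, scaling the corresponding inequality on $(0,1)$ gives
\[
\sup_I|\lambda'|\le C\left(h^{-2}\|\lambda\|_{L^1(I)}+h^{1/2}\|\lambda''\|_{L^2(I)}\right).
\]
With $I=(s,s+h)$ and $h=e^{-2\delta s/5}$, we get $|\lambda'(s)|\le Ce^{-\delta s/5}$. For this $m$ we have $\kappa(\theta)=\delta/5$, and we conclude by Theorem \ref{exact} and Lemma \ref{noroots}.
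\end{proof}

The state space in Corollary \ref{signs} contains every state generated by a bounded past velocity of the tip, since for such a state $|\xi^0|\le C\ell\le Cm$.

\section{General decay}\label{general}

When $\theta$ does not decay exponentially, the total energy has no uniform decay at all. Indeed $\theta(t+s)\le\theta(t)\theta(s)$, so in that case $\theta\equiv1$ and $M\ge1$ by \eqref{low}. The beam energy behaves differently, and we compare it with the following functions.

\begin{definition}
A \emph{rate} is a non-decreasing, unbounded function $\rho:[0,\infty)\to[1,\infty)$ such that $\rho(t+s)\le C\rho(t)\rho(s)$ for all $t,s\ge0$. Its \emph{exponent} is $k_\rho=\lim_{t\to\infty}t^{-1}\log\rho(t)$.
\end{definition}

Since $\log(C\rho)$ is subadditive, the limit exists in $[0,\infty)$ and $\rho(t)\ge ce^{k_\rho t}$. Examples of rates are $\log(e+t)$, $(1+t)^b$ with $b>0$, $\exp(t^b)$ with $0<b\le1$, and their positive powers and products.

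Let $L^1_\rho$ be the convolution algebra of the functions $q$ with $\int_0^\infty|q|\sqrt\rho\dd t<\infty$. We shall use Gelfand's weighted form of the Paley-Wiener theorem on resolvents (see \cite{GLS}, Chapter 4, Section 4).

\begin{lemma}\label{gelfand}
Let $\rho$ be a rate with $k_\rho=0$, and let $q\in L^1_\rho$ satisfy $1+\hat q(z)\ne0$ for $\re z\ge0$. Then there is $R\in L^1_\rho$ such that $R+q*R=q$.
\end{lemma}

The solution of $h+q*h=B$ is then $h=B-R*B$. We also note that, for $A\in L^1_\rho$,
\begin{equation}\label{conv}
\sqrt{\rho(t)}\,|(A*B)(t)|\le C\int_0^t\sqrt{\rho(s)}\,|A(s)|\,\sqrt{\rho(t-s)}\,|B(t-s)|\dd s.
\end{equation}
Hence, if $\sqrt\rho\,B$ is bounded, so is $\sqrt\rho\,(A*B)$. If moreover the former tends to $0$, so does the latter.

\begin{theorem}\label{rates}
Assume \eqref{H}, let $\rho$ be a rate, and consider the conditions
\begin{enumerate}
\item[\rm(a)] $\ell=O(1/\rho)$;
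\item[\rm(b)] $k_\rho<4\gamma_0$;
\item[\rm(c)] no characteristic root lies in $\re z\ge-k_\rho/2$.
\end{enumerate}
If {\rm(a)}, {\rm(b)} and {\rm(c)} hold, then $N=O(1/\rho)$.

Conversely, suppose that $N=O(1/\rho)$ and that $\rho(t)e^{-k_\rho t}$ is unbounded. Then {\rm(a)} and {\rm(b)} hold. So does {\rm(c)}, provided $k_\rho>0$ or the kernel is dissipative.

In particular, for a convex kernel and a rate with $k_\rho=0$, we have $N=O(1/\rho)$ if and only if $\gamma_0>0$ and $\lambda=O(1/\rho)$.
\end{theorem}

For $k_\rho=0$ the proof reduces the problem to a convolution equation and inverts it in a weighted algebra. This is a classical method for Volterra equations \cite{GLS}, used with polynomial weights in \cite{B2}. It applies here to every such rate because (a) alone forces $\mu\in L^1_\rho$.

\begin{proof}
We start with the converse. Conditions (a) and (b) follow from the first two inequalities in \eqref{low}. If $k_\rho>0$, then (a) gives $\ell=O(e^{-k_\rho t})$. By \eqref{lowroot}, a root in $\re z\ge-k_\rho/2$ would imply $N(t)\ge ce^{-k_\rho t}$, and $\rho(t)e^{-k_\rho t}$ would be bounded. If $k_\rho=0$ and the kernel is dissipative, (c) follows from (b) and Lemma \ref{noroots}.

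Now assume (a), (b), (c), and let $\|\sigma_0\|\le1$. We shall find $\alpha>k_\rho/2$ and a function $h$ such that
\begin{equation}\label{goal}
\|y(t)\|^2\le Ce^{-2\alpha t}+C\int_0^te^{-2\alpha\tau}|h(t-\tau)|^2\dd\tau,\qquad|h|^2\le\frac C\rho.
\end{equation}
This is enough, since it implies
\[
\rho(t)\|y(t)\|^2\le C\rho(t)e^{-2\alpha t}+C\int_0^\infty e^{-2\alpha\tau}\rho(\tau)\dd\tau\le C.
\]

If $k_\rho>0$, then $\kappa(\ell)\ge k_\rho$, and so $k_\rho/2<\min\{2\gamma_0,\kappa(\ell)\}$. By (c) and Lemma \ref{denominator}, Proposition \ref{upper} applies with some $\alpha>k_\rho/2$. In view of \eqref{fbound}, \eqref{goal} holds with $h=f$.

Let then $k_\rho=0$. We regard $y$ as the solution of the forced problem without memory, with source
\[
h=f-\lambda*v.
\]
The null kernel is dissipative and satisfies \eqref{H} with the majorant $e^{-s}$, and $\gamma_0>0$ by (b). By Lemmas \ref{denominator} and \ref{noroots}, Proposition \ref{upper} applies to the problem without memory with some $\alpha>0$. This gives the first inequality in \eqref{goal}.

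To estimate $h$, let $w_*$ be the tip displacement for the problem with datum $y_0$ and with neither memory nor source. Then $|w_*(t)|\le Ce^{-\alpha t}$. By \eqref{laplace}, applied after cutting off $h$ at an arbitrary time,
\[
w=w_*+g*h,\qquad\hat g(z)=\frac{Y(z)}{z\,(1+\gamma_0Y(z))}.
\]
By \eqref{den} and $Y(0)=0$, the last function is holomorphic and bounded by $C/(1+|z|)$ for $\re z>-\alpha$. So it is indeed the transform of a function $g$ with $e^{\alpha t}g\in L^2(\Rp)$, and in particular $g\in L^1_\rho$.

An integration by parts gives $\lambda*v=\lambda(0)w-w(0)\lambda-\mu*w$. Therefore
\begin{equation}\label{volterra}
h+q*h=f+J,
\end{equation}
where
\[
q=\lambda(0)g-\mu*g,\qquad J=w(0)\lambda-\lambda(0)w_*+\mu*w_*.
\]
By (a),
\[
\int_0^\infty m\sqrt\rho\dd s\le C\int_0^\infty\frac{-\ell'}{\sqrt\ell}\dd s=2C\sqrt{\ell(0)}.
\]
Hence $m$, $\mu$ and $q$ belong to $L^1_\rho$. Moreover $\hat q=(\lambda(0)-\hat\mu)\hat g$, so that $\hat q(0)=0$ and $1+\hat q(i\omega_n)=K(i\omega_n)/\gamma_0$. At all other points of $\re z\ge0$,
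\[
1+\hat q=\frac{1+KY}{1+\gamma_0Y}.
\]
By (c), Lemma \ref{gelfand} applies. It provides $R\in L^1_\rho$, and $\hat q(0)=0$ implies $\int_0^\infty R\dd t=0$.

We have $|J|\le C(\ell+e^{-\alpha t}+m*e^{-\alpha t})$ and $\ell\sqrt\rho\le C\sqrt\ell\to0$. Solving \eqref{volterra} and using \eqref{conv}, we obtain
\begin{equation}\label{hrep}
|h(t)-f(t)+(R*f)(t)|\le\frac{\varepsilon(t)}{\sqrt{\rho(t)}},
\end{equation}
where $\varepsilon$ is bounded, tends to $0$ and does not depend on $\sigma_0$. Since $|f|^2\le\ell\le C/\rho$, a further use of \eqref{conv} gives $|h|^2\le C/\rho$. This proves \eqref{goal}.

The last assertion follows from the first two and Lemma \ref{noroots}.
\end{proof}

The theorem applies in particular to $\rho=\ell(0)/\ell$, whenever this is a rate satisfying (b) and (c). Then $N$ lies between two constant multiples of $\ell$. We finish by showing that, when $\ell$ varies slowly under translations, the motionless states in the proof of Proposition \ref{lower} are asymptotically the worst ones. Asymptotic equivalences with the kernel are known for scalar Volterra equations \cite{AR}, and for the total energy in the setting of \cite{B2}.

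\begin{theorem}\label{third}
Assume \eqref{H}. Let $\gamma_0>0$, and suppose that no characteristic root lies in $\re z\ge0$, as is the case for every dissipative kernel. If
\begin{equation}\label{L}
\ell(t+s)\ge c\,\ell(t)\ell(s)\quad(t,s\ge0),\qquad\lim_{t\to\infty}\frac{\ell(t+1)}{\ell(t)}=1,
\end{equation}
then, with $f$ as in \eqref{f} and $p$ as in \eqref{p},
\begin{equation}\label{profile}
\sup_{\|\sigma_0\|\le1}\|y(t)-f(t)p\|^2=o(\ell(t)),\qquad t\to\infty,
\end{equation}
and
\[
\lim_{t\to\infty}\frac{N(t)}{\ell(t)}=\frac13.
\]
\end{theorem}

\begin{proof}
By \eqref{L}, $\rho=\ell(0)/\ell$ is a rate with $k_\rho=0$. Conditions (a), (b), (c) hold, and we keep the notation of the previous proof. For $0\le\tau\le t$ put
\[
D(t,\tau)=\left(\frac{\ell(t-\tau)}{\ell(t)}-1\right)^{1/2}.
\]
By \eqref{L} and the monotonicity of $\ell$, we have $D(t,\tau)\le C\sqrt{\rho(\tau)}$, and $D(t,\tau)\to0$ as $t\to\infty$ for each fixed $\tau$. By \eqref{fbound}, $|f(t-\tau)-f(t)|\le\sqrt{\ell(t)}\,D(t,\tau)$.

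Since $R$ has integral zero,
\[
(R*f)(t)=\int_0^tR(\tau)\big(f(t-\tau)-f(t)\big)\dd\tau-f(t)\int_t^\infty R(\tau)\dd\tau.
\]
Consequently
\[
\frac{|(R*f)(t)|}{\sqrt{\ell(t)}}\le\int_0^t|R(\tau)|D(t,\tau)\dd\tau+\int_t^\infty|R(\tau)|\dd\tau,
\]
and the right-hand side tends to $0$ by dominated convergence. With \eqref{hrep}, this gives $|h(t)-f(t)|\le\varepsilon_1(t)\sqrt{\ell(t)}$, where $\varepsilon_1$ is bounded, tends to $0$ and does not depend on $\sigma_0$. It follows that
\begin{equation}\label{hdiff}
\frac{|h(t-\tau)-f(t)|}{\sqrt{\ell(t)}}\le C\varepsilon_1(t-\tau)\sqrt{\rho(\tau)}+D(t,\tau).
\end{equation}

Now fix $t$. The function $s\mapsto y(s)-f(t)p$ solves the forced problem without memory, with datum $y_0-f(t)p$ and source $h(s)-f(t)$. By Proposition \ref{upper},
\[
\frac{\|y(t)-f(t)p\|^2}{\ell(t)}\le C\rho(t)e^{-2\alpha t}+C\int_0^te^{-2\alpha\tau}\,\frac{|h(t-\tau)-f(t)|^2}{\ell(t)}\dd\tau.
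\]
Since $e^{-2\alpha\tau}\rho(\tau)$ is integrable, \eqref{hdiff} and dominated convergence prove \eqref{profile}.

Finally, $\|f(t)p\|^2\le\ell(t)/3$ by \eqref{fbound} and \eqref{p}, so $\limsup N/\ell\le1/3$. The first inequality in \eqref{low} gives $\liminf N/\ell\ge1/3$.
\end{proof}

Condition \eqref{L} holds for every convex kernel that is log-convex and does not decay exponentially. Indeed, in that case $\lambda(0)\lambda(t+s)\ge\lambda(t)\lambda(s)$, and the ratio $\lambda(t+1)/\lambda(t)$ is non-decreasing with limit $1$. Thus, for every $\gamma_0>0$, the relation $N(t)\sim\lambda(t)/3$ holds for the kernels
\[
\frac1{\log(e+t)},\qquad(1+t)^{-b}\quad(b>0),\qquad\exp(-t^b)\quad(0<b<1),
\]
and for all bounded completely monotone kernels that vanish at infinity without decaying exponentially.

\end{document}
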